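# The Optimal Exponent of Dynamic Programming for Conditional Random Fields with Runs and Regular Span Features

Claude

*Autonomous unpublished manuscript*

## Abstract

In high-order semi-Markov conditional random fields, adding label patterns never raises the degree of the running time in the sequence length $T$. We determine which other features behave in this way. We consider features that test a regular property of the label sequence and one span, with an arbitrary weight for each span. We assume that repetitions of a label pattern, called runs, are also available as features. To each finite feature set we assign a computable width $w$. If $w$ is finite, the partition function, the marginals and a best labeling can be computed with $O(T^{w+1})$ arithmetic operations, where the constant depends on the features. Conversely, once finitely many suitable run features are added, every max-plus or subtraction-free sum-product program needs $\Omega(T^{w+1})$ operations for infinitely many $T$. For unrestricted algorithms, assuming $\mathrm{FPT}\ne\mathrm{W}[1]$, decoding with runs and a recursively enumerable class of feature sets is fixed-parameter tractable exactly when the class has bounded width.

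**Keywords:** conditional random field, semi-Markov conditional random field, regular language, dynamic programming, treewidth, parameterized complexity

## 1. Introduction

Conditional random fields (CRFs) are a standard model for labeling and segmenting sequences (Lafferty et al., 2001). Their features may inspect the input freely, but the way they inspect the labels decides the cost of inference. Semi-Markov CRFs score whole segments in time quadratic in the sequence length $T$ (Sarawagi and Cohen, 2004). Cuong et al. (2014) showed that the time stays quadratic when a segment's score also depends on a long pattern of earlier segment labels. The number and length of the patterns affect only the factor in front of $T^2$.

Other natural features need not behave so well. Suppose that we score each span according to whether it contains certain labels. If the $m$ label sets being tested are nested, cubic time suffices for every $m$. If they are $m\ge2$ different single labels, the best dynamic program has size of order $T^{m+1}$ (Table 1). The treewidth of the graphical model cannot explain this difference, since in both cases a single factor can involve all $T$ labels.

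| Features on the span $[u,v]$ | Width | Dynamic program size |
|---|---|---|
| High-order semi-Markov patterns (Cuong et al., 2014) | $1$ | $\Theta(T^2)$ |
| "Contains a label in $L_l$", for $L_1\subseteq\dots\subseteq L_m$ | $\le2$ | $O(T^3)$ |
| "Contains $c_l$", for $m\ge2$ of at least $m+1$ labels | $m$ | $\Theta(T^{m+1})$ |
| $y_u=y_v$ (Sutton and McCallum, 2004) | $\infty$ | no bound on the exponent |

Table 1: Examples of feature sets, each used together with run features. Lower bounds hold for suitable runs and infinitely many $T$. The widths are derived in Appendix C.

In this paper, we find the exponent for every finite set of span features that finite automata can recognize. Throughout, each span has its own weight, and the model may also use *run features*, which test whether a span repeats a given label pattern. Runs include the ordinary label patterns of high-order CRFs and the constant segments of semi-Markov CRFs.

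The exponent is governed by the *corners* of the features. Fix a labeling made of long periodic stretches, and view a feature as a 0/1 matrix indexed by the two ends of the span. Large periodic regions of this matrix can be handled by prefix sums. A corner of such a region ties together two places where the labeling changes its behavior. These ties form a graph, and the width $w$ is the largest treewidth of such a graph.

We give an algorithm that uses $O(T^{w+1})$ operations, although the graph depends on the labeling that is being summed over (Theorem 2). We prove a matching lower bound for dynamic programs, with no complexity assumption (Theorem 5). We then treat arbitrary algorithms under standard assumptions (Theorem 6). For a recursively enumerable class of feature sets, bounded width is exactly the condition under which the degree of the running time can be kept independent of the features.

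## 2. Algorithms for Regular Span Features

This section defines the model and its width, and then gives the algorithms. The proofs are in Appendix A.

### 2.1 CRFs with Regular Span Features

Let $\mathcal Y$ be a finite set of at least two labels, and let $\mathbf y\in\mathcal Y^T$. A *span feature* is a function $f(\mathbf y,u,v)\in\{0,1\}$, defined for $1\le u\le v\le T$. It is *regular* if a deterministic finite automaton computes it by reading all of $\mathbf y$ with the positions $u$ and $v$ marked. In particular, it may depend on labels outside the span.

A finite set $\Gamma$ of regular span features defines the model

$$E(\mathbf y)=\sum_{f\in\Gamma}\sum_{u\le v}\lambda_f(u,v)f(\mathbf y,u,v),\qquad P(\mathbf y\mid\mathbf x)=\frac{e^{E(\mathbf y)}}{Z},\qquad Z=\sum_{\mathbf y\in\mathcal Y^T}e^{E(\mathbf y)}.$$

The *weights* $\lambda_f(u,v)$ are arbitrary real numbers, computed beforehand from the input $\mathbf x$.

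For a nonempty word $z$, the *run feature* $z^+$ is 1 when $\mathbf y_{u:v}\in\{z,zz,zzz,\dots\}$. Using it only on spans of length $|z|$ gives the label pattern $z$. The features of Cuong et al. (2014) are also regular span features, if a segment is written as its label followed by continuation symbols.

### 2.2 Notations

For an unmarked word $z$, let $h(z)$ be the tuple of state maps that $z$ induces in the automata of $\Gamma$. A nonempty word is *idempotent* if $h(zz)=h(z)$. We often use the following *pumping rule*. If $z$ is idempotent, inserting $z$ next to an unmarked factor $z'$ with $h(z')=h(z)$ changes no feature value. The marks move with their letters.

A *template* is a sequence $P=(p_0,\pi_1,p_1,\dots,\pi_k,p_k)$ of words, where the $\pi_i$ are idempotent and have a common length $d$. Its instances are the labelings

$$p_0\,\pi_1^{n_1}\,p_1\cdots\pi_k^{n_k}\,p_k.$$

We call $\pi_i^{n_i}$ the $i$-th *stretch*, and for $0<i<k$ we call $p_i$ *junction* $i$. The junction is *proper* if $\pi_ip_i\ne p_i\pi_{i+1}$, that is, if sliding it by $d$ positions changes the labeling. The *offset* of a position from junction $i$ is its index minus the number of letters before $p_i$.

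For junctions $i<j$ and integers $s,t$, let $F^f_{ij}(s,t)$ be the value of $f$ in a long enough instance, with $u$ at offset $s$ from junction $i$ and $v$ at offset $t$ from junction $j$. "Long enough" means that each stretch $l$ has an unmarked copy of $\pi_l$ lying after any mark measured from junction $l-1$ and before any mark measured from junction $l$. Pumping at these copies preserves both the offsets and the value, so $F^f_{ij}$ is well defined. For $F=F^f_{ij}$, put

$$\partial F(s,t)=F(s,t)-F(s-d,t)-F(s,t-d)+F(s-d,t-d).$$

A *corner* is a pair $(s,t)$ with $\partial F(s,t)\ne0$. Junctions $i$ and $j$ *interact* if $F^f_{ij}$ has a corner for some $f\in\Gamma$.

The graph $H(P)$ has the proper junctions as vertices. Two vertices are adjacent if they interact or are consecutive among the proper junctions. The **width** of $\Gamma$ is

$$w(\Gamma)=\sup_P\ \operatorname{tw}H(P),$$

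where $\operatorname{tw}$ denotes treewidth. A template with three alternating constant stretches shows that $w(\Gamma)\ge1$.

**Lemma 1** *Let $P$ be a template.*

*(a) Every corner of $F^f_{ij}$ satisfies $-d<s\le|p_i|+2d$ and $-d<t\le|p_j|+2d$.*

*(b) An improper junction interacts with no junction, and it can be removed without changing $H(P)$.*

*(c) If junction $i$ is proper and $q\ge1$, then $\pi_i^np_i\pi_{i+1}^n$ does not have period $q$ for large $n$.*

*(d) For every finite set $\mathcal R$ of run features, $w(\Gamma\cup\mathcal R)\le w(\Gamma)$.*

**Theorem 2** *The width $w=w(\Gamma)\in\{1,2,\dots,\infty\}$ is computable from the automata of $\Gamma$. Suppose that it is finite, and let $\mathcal R$ be a finite set of run features. For the model with features $\Gamma\cup\mathcal R$, the partition function, all feature marginals and a best labeling can be computed with $O(T^{w+1})$ arithmetic operations, counting exponentials and comparisons. The algorithm and the constant are computable from $\Gamma\cup\mathcal R$.*

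By Lemma 1(d), we may absorb $\mathcal R$ into $\Gamma$ when describing the algorithm.

### 2.3 Training

Maximum likelihood training needs $Z$ and the expected feature values. We first rewrite the score so that it involves only single positions and the edges of a graph of small treewidth.

A *cut* $c\in\{0,\dots,T\}$ is the boundary after position $c$. We call a property of a labeling and some cuts *definable* if it can be expressed in monadic second-order logic on words. By Büchi's theorem, these are exactly the properties that finite automata recognize, and the translation is effective (Büchi, 1960).

**Lemma 3** *From $\Gamma$ one can compute formulas that define, in each $\mathbf y$, a graph $G(\mathbf y)$ on some of the cuts $1,\dots,T-1$, a color $\theta(t)$ for each position, and a color $\theta(c,c')$ for each edge. There are finitely many colors, and the following hold.*

*(a) Consecutive vertices are adjacent, and $\operatorname{tw}G(\mathbf y)\le w(\Gamma)$.*

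*(b) There are tables $A$ and $B$, independent of $\mathbf y$, such that*

$$E(\mathbf y)=\sum_{t=1}^TA(t,\theta(t))+\sum_{\text{edges }c<c'}B(c,c',\theta(c,c')).\tag{1}$$

*Their entries are linear forms in the weights, and all of them can be computed with $O(T^2)$ additions and subtractions.*

*(c) $\sup_{\mathbf y}\operatorname{tw}G(\mathbf y)=w(\Gamma)$.*

#### 2.3.1 Partition Function

Each labeling has its own graph, and each graph has many tree decompositions. To count every labeling once, we decompose its graph in a canonical way.

Let $C$ be a nonempty connected vertex set of $G(\mathbf y)$, and let $N(C)$ be its set of neighbors outside $C$. Call $C$ *good* if the subgraph on $C\cup N(C)$ has treewidth at most $w$ after $N(C)$ is made into a clique. The whole vertex set is good if it is nonempty.

**Lemma 4** *If $C$ is good, then $|N(C)|\le w$, and there is $c\in C$ such that every component of $C\setminus\{c\}$ is good.*

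The *pivot* of $C$ is the leftmost such $c$.

A vertex set $S$, together with the cuts $0$ and $T$, divides $\mathbf y$ into factors that we call the *gaps* of $S$. The vertices strictly inside one gap are connected. So if $S=N(C)$, then $C$ consists of all the vertices inside certain gaps of $S$.

Treewidth at most $w$ is characterized by a computable finite set of excluded minors (Lagergren, 1998). Goodness and pivots are therefore definable. By Büchi's theorem, we can compute a morphism $\eta$ from $\mathcal Y^*$ onto a finite monoid with the following properties, where we call $\eta(z)$ the *type* of $z$.

- The color $\theta(t)$ is a function $\theta(\mu,y_t,\nu)$ of the label $y_t$ and the types $\mu,\nu$ of the words before and after it.
- For any set of at most $w+1$ cuts, the types of its gaps determine which of the cuts are vertices, the edges and colors among them, and which gaps contain vertices.
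- They also determine how these gaps form components when the cuts are deleted. For the vertex set formed by any selection of these gaps and cuts, they determine whether it is good, which of the cuts are its neighbors, and whether a given one of the cuts is its pivot.

A gap that contains no vertex contributes only $A$-terms. Let $\beta(a,b,\mu,\tau,\nu)$ be the sum of $\exp\sum_{a<t\le b}A(t,\theta(t))$ over all words of type $\tau$ on the positions $a+1,\dots,b$, placed between words of types $\mu$ and $\nu$. Then

$$\beta(a,b,\mu,\tau,\nu)=\sum_{(\ell,\tau'):\ \eta(\ell)\tau'=\tau}e^{A(a+1,\,\theta(\mu,\ell,\tau'\nu))}\,\beta(a+1,b,\mu\eta(\ell),\tau',\nu),\tag{2}$$

where $\ell$ ranges over labels. For $a=b$, the value is 1 if $\tau$ is the identity and 0 otherwise.

A *state* $\sigma=(S,\boldsymbol\tau,I)$ consists of a set $S$ of at most $w$ cuts, the types $\boldsymbol\tau$ of its gaps, and a set $I$ of gaps. We require that some $\mathbf y\in\mathcal Y^T$ with these gap types has a good set $C$ with $N(C)=S$ that meets exactly the gaps in $I$. Every labeling with these gap types then has such a set.

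The *inside score* consists of the $A$-terms of the positions in the gaps of $I$ and the $B$-terms of the edges with an end in $C$. Let $\alpha(\sigma)$ be the sum of the exponentiated inside scores over all ways of filling the gaps of $I$ with words of the prescribed lengths and types. We compute it by

$$\alpha(\sigma)=\sum_{(c,\tau',\tau'')}e^{B_c}\prod_{\text{new gaps without vertices}}\beta(\text{gap})\ \prod_{C'}\alpha(\sigma_{C'}).\tag{3}$$

Here $c$ ranges over the cuts strictly inside a gap of $I$, and $\tau'\tau''$ ranges over the factorizations of the type of that gap. We keep a triple only if $\tau'$ and $\tau''$ are types of words of the required lengths, and the refined types say that $c$ is the pivot of $C$. The number $B_c$ is the sum of the $B$-terms of the edges between $c$ and $S$. The last product is over the components $C'$ of $C\setminus\{c\}$. The state $\sigma_{C'}$ has cut set $N(C')$. Its types, and the arguments of each $\beta$, are obtained by multiplying the refined gap types.

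Finally, $Z$ is a sum over the types $\tau$ of words of length $T$. A type whose graph is nonempty contributes $\alpha$ of the state with $S=\emptyset$ and one gap of type $\tau$. Any other type contributes $\beta(0,T,1,\tau,1)$.

#### 2.3.2 Expected Feature Sum

The marginal $P(f(\mathbf y,u,v)=1\mid\mathbf x)$ equals $\partial\ln Z/\partial\lambda_f(u,v)$. One backward pass of reverse-mode differentiation gives all these derivatives, at a constant multiple of the cost of $Z$ (Baur and Strassen, 1983).

### 2.4 Decoding

In (2) and (3), drop the exponentials, replace products by sums, and replace sums by maxima. The result is $\max_{\mathbf y}E(\mathbf y)$, and backtracking recovers a best labeling.

### 2.5 Time Complexity

The tables $A$, $B$ and $\beta$ take $O(T^2)$ operations. The types of words of each length up to $T$ can be tabulated in $O(T)$ steps. There are $O(T^w)$ states. Each has $O(T)$ terms in (3), and each term has a bounded number of factors. The total is $O(T^{w+1})$.

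## 3. Lower Bounds

We now show that the width accounts for the cost of inference, first for dynamic programs and then for arbitrary algorithms. The proofs are in Appendix B.

### 3.1 Dynamic Programs

A *dynamic program* for length $T$ is a circuit with binary $\max$ and $+$ gates that outputs $\max_{\mathbf y}E(\mathbf y)$ for all real weights. Its inputs may be arbitrary linear forms in the weights, so all linear preprocessing is free. Its size is its number of nodes. The algorithm of Section 2.4 is such a program.

**Theorem 5** *Let $r$ be an integer with $1\le r\le w(\Gamma)$. There are a finite set $\mathcal R$ of run features and an infinite arithmetic progression of lengths $T$ on which every dynamic program for $\Gamma\cup\mathcal R$ has size $\Omega(T^{r+1})$. The same bound holds for circuits that compute $Z$ by additions and multiplications from positive multiples of exponentials of linear forms in the weights.*

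Thus $w(\Gamma)+1$ is exactly the worst-case exponent over all finite sets of added runs. In particular, the width does not depend on the automata chosen to represent $\Gamma$.

### 3.2 Arbitrary Algorithms

Let $\mathcal C$ be a class of finite sets of regular span features, possibly over different label sets. An instance of $\mathrm{Decode}(\mathcal C)$ consists of $\Gamma\in\mathcal C$, a finite set $\mathcal R$ of run features, and a full table of integer weights. The task is to find a best labeling. The parameter is the description size of $\Gamma\cup\mathcal R$. The problem is *fixed-parameter tractable* if it can be solved in time $\phi(\Gamma,\mathcal R)\,n^{O(1)}$ for a computable $\phi$, where $n$ is the input size.

**Theorem 6** *Let $\mathcal C$ be recursively enumerable.*

*(a) If the widths in $\mathcal C$ have a finite upper bound, then $\mathrm{Decode}(\mathcal C)$ is fixed-parameter tractable.*

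*(b) Otherwise, it is $\mathrm W[1]$-hard.*

*(c) If the widths are finite but unbounded, then no algorithm solves it in time $\phi(\Gamma,\mathcal R)\,n^{o(w/\log w)}$, where $w=w(\Gamma)$, unless the Exponential Time Hypothesis (ETH) fails.*

### 3.3 Discussions

The theorems concern the exponent of $T$. The constant in Theorem 2 comes from translating logic into automata and can be very large. For their particular features, Cuong et al. (2014) obtain a factor polynomial in the number and length of the patterns, which our general construction does not provide.

The lower bounds use run features and unrestricted weights. A model without runs, with tied weights, or with a cap on span length may be cheaper. Theorem 5 does not cover methods that subtract partial sums, such as fast matrix multiplication, although Theorem 6 applies to every decoding algorithm.

## 4. Related Work

Sparse label patterns were studied by Ye et al. (2009), Qian et al. (2009) and Cuong et al. (2014). Takhanov and Kolmogorov (2013) gave faster algorithms, and Takhanov (2023) allowed sets of words of a fixed length as patterns. Papay et al. (2024) allow regular patterns, with a weight that depends on where a match ends. In our terms these features fire only when $u=v$, so they have width 1. Truyen et al. (2008) gave a cubic algorithm for nested segmentations. Each of these works gives an upper bound for a particular family of features.

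The closest lower bounds concern a constraint graph that is fixed in advance. Grohe et al. (2001) and Grohe (2007) showed that bounded treewidth characterizes tractability in that setting, and Marx (2010) gave a nearly tight exponent under ETH. We use these theorems directly. Komarath et al. (2022) showed that treewidth plus one is the exponent of monotone circuits for homomorphism polynomials, in the tradition of Jerrum and Snir (1982). Appendix B.2 follows their strategy of finding a gate that fixes many vertices, and extends it to max-plus circuits with arbitrary linear inputs. Our main task is to extract the right graphs from the features, and to show that these graphs suffice for all labelings.

The recursion on components in Lemma 4 goes back to Arnborg et al. (1987). Gildea (2011) used treewidth to optimize given parsing rules, and Vieira (2026) studies the automatic improvement of given dynamic programs. Theorem 5 bounds all programs for the model. Pumping arguments are also used to classify growth rates for regular languages on sliding windows (Ganardi et al., 2018) and for polyregular functions (Bojańczyk, 2023).

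## 5. Conclusion

For CRFs with runs and regular span features, a computable width gives the optimal exponent of dynamic programming. Assuming $\mathrm{FPT}\ne\mathrm W[1]$, bounded width also characterizes the recursively enumerable classes for which adding features need not raise the degree of the decoding time. We leave open the case of weights that depend on three or more positions, and the exact exponent when runs are absent.

## Appendix A. Correctness of the Algorithms

### A.1 Proof of Lemma 1

(a) Suppose that $s\le-d$ or $s>|p_i|+2d$. At both offsets $s$ and $s-d$, a full unmarked copy of a stretch word separates the mark from $p_i$. Pumping at this copy gives $F(s,t)=F(s-d,t)$ for all $t$. The argument for $t$ is the same.

(b) If $\pi_ip_i=p_i\pi_{i+1}$, sliding junction $i$ changes offsets from it by $d$ and leaves the labeling unchanged. So the junction has no corners. Moreover, $\pi_i^ap_i\pi_{i+1}^b=p_i\pi_{i+1}^{a+b}$. We may therefore delete stretch $i$ and replace $p_{i-1},p_i$ by $p_{i-1}p_i$. The long instances and the starting points of the other junctions are unchanged, and so are their interactions. Properness is also unchanged: for $i>1$, we have $\pi_{i-1}p_{i-1}p_i=p_{i-1}p_i\pi_{i+1}$ exactly when $\pi_{i-1}p_{i-1}=p_{i-1}\pi_i$.

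(c) Suppose that this word $z$ has period $q$ and that $nd\ge q+d$. Given $t\le|z|-d$, choose $t'\in\{1,\dots,q\}$ with $t'\equiv t\pmod q$. Then $z_t=z_{t'}=z_{t'+d}=z_{t+d}$. So $\pi_ip_i\pi_{i+1}$ has period $d$, which means $\pi_ip_i=p_i\pi_{i+1}$.

(d) A template for $\Gamma\cup\mathcal R$ is a template for $\Gamma$. If a proper junction lies strictly between $i$ and $j$, then (c) gives $F^f_{ij}=0$ for every run feature $f$. So runs add no edges to $H(P)$. ∎

### A.2 Proof of Lemma 3

**A template for every labeling.** For each value $e$ that $h$ takes on idempotent words, choose an idempotent word $\pi_e$ with $h(\pi_e)=e$. Taking powers, we may assume that all these words have the same length $d$.

There is a computable $R$ such that every word of length $R$ has adjacent nonempty factors $z,z'$ with $h(z)=h(z')=h(zz')$. To see this, color each pair of cuts by the $h$-value of the factor between them, and apply Ramsey's theorem for triangles.

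Divide $\mathbf y$ into $k=\lfloor T/R\rfloor$ chunks of length $R$ and a remainder. In chunk $i$, choose the first such pair $z,z'$ in a fixed order. Let $c_i$ be the cut between them, and put $\pi_i=\pi_{h(z)}$. Set $c_0=0$, $c_{k+1}=T$ and $p_i=\mathbf y_{c_i+1:c_{i+1}}$. Each $p_i$ is nonempty and shorter than $2R$.

This gives a template $P(\mathbf y)$. Let $G(\mathbf y)=H(P(\mathbf y))$, with junction $i$ identified with the cut $c_i$. Part (a) follows.

Let $\hat{\mathbf y}$ be the instance of $P(\mathbf y)$ with three copies in every stretch. For $0\le i<j\le k$, the *record* of $(i,j)$ consists of:

- the words $p_i,p_j$ and the stretch words adjacent to them;
- whether $j=i+1$;
- the $h$-values of the at most three parts of $\hat{\mathbf y}$ outside $p_i$, $p_j$ and their adjacent stretches.

There are finitely many records, and a finite automaton reading $\mathbf y$ with $c_i,c_j$ marked can compute the record. For junctions, the record determines properness and each $F^f_{ij}$. By Lemma 1(a), interaction can be decided from it by a finite check. Hence $G(\mathbf y)$ is effectively definable.

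**Expanding one feature value.** Call $(u,v)$ *far* if $v-u\ge2R$. For a far pair, $u$ lies in $p_a$ and $v$ lies in $p_b$ with $a<b$. Let $\hat u,\hat v$ be the positions of these letters in $\hat{\mathbf y}$. No chunk contains both marks, so at each cut $c_i$ one of $z,z'$ is unmarked. The pumping rule gives

$$f(\mathbf y,u,v)=\varphi(\hat u,\hat v),\qquad\text{where }\varphi=f(\hat{\mathbf y},\cdot,\cdot).$$

Let $\langle u\rangle_i$ be the position in the middle copy of stretch $i$ whose index within $\pi_i$ is congruent to $u-c_i$ modulo $d$. Define

$$u_i=\langle u\rangle_{i+1}\ \ (0\le i<a),\qquad u_a=\hat u,\qquad v_b=\hat v,\qquad v_j=\langle v\rangle_j\ \ (b<j\le k).$$

The $u_i$ approach $\hat u$ from the left and the $v_j$ approach $\hat v$ from the right, so the two marks never share a stretch. For $0\le i\le a$ and $b\le j\le k$, put

$$\kappa^f_{ij}(u,v)=\varphi(u_i,v_j)-\varphi(u_{i-1},v_j)-\varphi(u_i,v_{j+1})+\varphi(u_{i-1},v_{j+1}),$$

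omitting terms that involve $u_{-1}$ or $v_{k+1}$. Put $\kappa^f_{ij}(u,v)=0$ in the remaining cases, namely when $u\le c_i$ or $v>c_{j+1}$. Telescoping in both indices gives

$$f(\mathbf y,u,v)=\sum_{0\le i<j\le k}\kappa^f_{ij}(u,v).\tag{4}$$

Suppose that $0<i\le a$ and $b\le j<k$. The offsets of $u_{i-1}$ and $u_i$ from junction $i$ are both congruent to $u-c_i$ modulo $d$, because $|p_i|=c_{i+1}-c_i$. Likewise, the offsets of $v_j$ and $v_{j+1}$ from junction $j$ are both congruent to $v-c_j$. The outer copies of every stretch are unmarked, so the four values of $\varphi$ are values of $F^f_{ij}$. Thus $\kappa^f_{ij}(u,v)$ is, up to sign, a sum of values of $\partial F^f_{ij}$. We conclude that

$$\kappa^f_{ij}(u,v)\ne0\text{ and }0<i<j<k\quad\Longrightarrow\quad c_ic_j\text{ is an edge of }G(\mathbf y).\tag{5}$$

**Proof of (b).** By (4), the far pairs contribute $\sum_{i<j}W_{ij}$ to $E(\mathbf y)$, where

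$$W_{ij}=\sum_f\ \sum_{(u,v)\text{ far},\ u>c_i,\ v\le c_{j+1}}\lambda_f(u,v)\,\kappa^f_{ij}(u,v).$$

Classify $u$ by $u-c_i$ if it lies in $p_i$, and by $u-c_i$ modulo $d$ otherwise. Classify $v$ in the same way with respect to $p_j$ and $c_j$. The coefficient $\kappa^f_{ij}(u,v)$ depends only on $f$, these two classes and the record. So $W_{ij}$ is a linear form determined by $c_i$, $c_j$ and the record.

Replace the weights of pairs that are not far by zero, and compute two-dimensional prefix sums for each pair of residues modulo $d$. This takes $O(T^2)$ additions. Each possible $W_{ij}$ is then an integer combination of boundedly many prefix sums, with bounded coefficients.

For $0<i<j<k$, the term $W_{ij}$ vanishes off the edges by (5). We color each edge by its record and let $B$ be the table of these terms. The other terms go into $A$:

- Assign $W_{ik}$ to position $c_i+1$. The cut $c_k=T-|p_k|$ is known from the record.
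- For $0<j<k$, assign $W_{0j}$ to position $c_j+1$.
- Assign each pair $(u,v)$ that is not far to position $u$.

Let $\theta(t)$ list the records assigned to $t$ and the values $f(\mathbf y,t,v)$ for $0\le v-t<2R$. This color is definable and determines the total $A(t,\theta(t))$ assigned to $t$. This proves (1).

**Proof of (c).** Let $P'$ be any template, with stretch words of length $d'$. By Lemma 1(b), assume that all its junctions are proper. Let $\mathbf y$ be an instance with very long stretches. We show that $H(P')$ is a minor of $G(\mathbf y)$.

For a junction $x$ of $P'$, let $V_x$ contain the vertices of $G(\mathbf y)$ in the half-open interval between the midpoints of the two stretches adjacent to $x$. Suppose that $V_x$ is empty. Then all junctions of $P(\mathbf y)$ in this interval are improper. Their concatenation $z$ satisfies $\pi z=z\pi'$ for two words $\pi,\pi'$ of length $d$, so it has period $d$. This contradicts Lemma 1(c) for $x$. Thus each $V_x$ is nonempty. It is connected, and the sets of consecutive junctions are adjacent.

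Now let $x<x'$ interact through $f$, and put $D=dd'$. The mixed difference of $F^f_{xx'}$ with step $D$ is the convolution of $\partial F^f_{xx'}$ with a nonzero finitely supported function. By Lemma 1(a), this is a product of two nonzero Laurent polynomials, so it is nonzero. Hence there are $u,v$, at distances from $x,x'$ that do not depend on the stretch lengths, such that

$$f(\mathbf y,u,v)-f(\mathbf y,u-D,v)-f(\mathbf y,u,v-D)+f(\mathbf y,u-D,v-D)\ne0.$$

Expand the four terms by (4). The contribution of $\kappa^f_{ij}$ cancels unless $p_i$ meets $[u-D,u]$ and $p_j$ meets $[v-D,v]$, because $d$ divides $D$. So some such $\kappa^f_{ij}$ is nonzero, and (5) gives an edge between $V_x$ and $V_{x'}$. Treewidth does not increase under taking minors, which together with (a) proves (c). ∎

### A.3 Proof of Lemma 4

The graph in the definition of goodness has a chordal supergraph whose cliques have at most $w+1$ vertices. This supergraph has a perfect elimination ordering that ends with the clique $N(C)$. Let $c$ be the last vertex of $C$ in this ordering.

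Each $s\in N(C)$ is joined to $c$ by a path whose interior lies in $C$, and is therefore eliminated before both ends. So $s$ and $c$ are adjacent in the supergraph. Thus $N(C)\cup\{c\}$ is a clique there, and $|N(C)|\le w$. Each component of $C\setminus\{c\}$ has all its neighbors in this clique, so it is good. ∎

### A.4 Proof of Theorem 2

Recurrence (2) splits a word at its first label. We verify (3).

The vertices, edges and colors in an inside score are determined by the types of certain factors of $\mathbf y$. Each of these factors consists of whole gaps and of parts of gaps in $I$. So the inside score depends on the other gaps only through their types, and $\alpha(\sigma)$ is well defined.

Each filling has exactly one pivot $c$, and so determines exactly one triple $(c,\tau',\tau'')$. Conversely, if a triple is kept in (3), every filling with the refined types has pivot $c$. The fillings that belong to one triple therefore form a Cartesian product, with one factor for each refined gap within $I$.

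Each of these gaps either contains no vertex or meets exactly one component $C'$. In the second case its ends lie in $N(C')\cup\{0,T\}$, because consecutive vertices are adjacent. So it is also a gap of $\sigma_{C'}$. An edge with an end in $C$ either joins $c$ to $S$ or has an end in exactly one $C'$. Hence the inside score is the sum of $B_c$, the $A$-terms of the gaps without vertices, and the inside scores of the components. Distributivity gives (3). The recursion ends because the number of cuts strictly inside the gaps of $I$ decreases. Sections 2.3.2 to 2.5 now give the stated bounds.

It remains to compute the width. For each $r$, the statement $\operatorname{tw}G(\mathbf y)\le r$ is effectively definable. We can decide whether it holds for all $\mathbf y$, and by Lemma 3(c) this decides whether $w\le r$.

To decide whether $w$ is finite, note that graphs defined in words by fixed formulas have bounded clique-width (Courcelle and Engelfriet, 2012). A class of bounded clique-width has bounded treewidth exactly when it omits some $K_{t,t}$ as a subgraph (Gurski and Wanke, 2000). The labelings with two marked disjoint vertex sets $X,X'$ that are completely joined form a regular language. So the pairs $(|X|,|X'|)$ form a computable semilinear set (Parikh, 1966), and we can check whether $\min(|X|,|X'|)$ is bounded. ∎

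## Appendix B. Proofs of the Lower Bounds

Both lower bounds use the following lemma, which turns the junctions of a template into variables with values in $[M]=\{1,\dots,M\}$. For a condition $Q$, we write $\mathbb 1[Q]$ for its indicator.

**Lemma 7** *Let $P$ be a template for $\Gamma$ whose graph $H$ has vertex set $V$ and at least one edge. One can compute a finite set $\mathcal R$ of run features and integers $T_0$ and $T_1>0$ with the following property. For each $M$, there are labelings $\mathbf y_{\mathbf a}$ of length $T_0+T_1M$, indexed by $\mathbf a\in[M]^V$, such that in the model $\Gamma\cup\mathcal R$:*

*(a) some integer weights have exactly the $\mathbf y_{\mathbf a}$ as their best labelings;*

*(b) for each edge $ij$ and all $b,b'\in[M]$, some integer weights give every $\mathbf y_{\mathbf a}$ the score $2\cdot\mathbb 1[a_i=b,\ a_j=b']$.*

*These weights can be computed in time polynomial in $M$ and the sizes of $P$ and $\Gamma$.*

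### B.1 Proof of Lemma 7

Assume that all junctions are proper, so $V=\{1,\dots,k-1\}$. Choose an integer $\rho$ with $\rho d\ge|p_i|+4d$ for all $i$. Let $\mathbf y_{\mathbf a}$ consist of $p_0$, then the *zones*

$$\pi_i^{\rho a_i}\;p_i\;\pi_{i+1}^{\rho(M+2-a_i)}\qquad(i=1,\dots,k-1),$$

and then $p_k$. This is an instance of $P$, and the zone boundaries do not depend on $\mathbf a$.

The word $p_i\pi_{i+1}^\rho$ does not begin with $\pi_i^\rho$. Otherwise $p_i\pi_{i+1}$ and $\pi_ip_i$ would be prefixes of $\pi_i^\rho$ of equal length, contrary to properness. By symmetry, $\pi_i^\rho p_i$ does not end with $\pi_{i+1}^\rho$.

(a) Divide zone $i$ into $M+2$ blocks of length $\rho d$ and a remainder of length $|p_i|$. The remainder does not depend on $\mathbf a$. The blocks read

$$U^{a_i}\,J\,Q^{M+1-a_i}$$

for three fixed words $U=\pi_i^\rho$, $J$ and $Q$, with $J\ne U$. Impose the following requirements.

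- The words $p_0$ and $p_k$ and all remainders are correct.
- The first block of each zone is its word $U$.
- Each pair of adjacent blocks in a zone is one of $UU$, $UJ$, $JQ$, $QQ$, and the last pair is $JQ$ or $QQ$.

The indicator of each requirement is a sum of mutually exclusive label patterns.

If $U\ne Q$, the requirements allow exactly the intended contents of the zone. If $U=Q$, they allow any number of nonadjacent copies of $J$ between the first and last blocks. In that case, give weight $-1$ to $J$ on each block, and weight $-2$ to the run $U^+$ on all $M+2$ blocks together. Among the allowed contents, the penalty is smallest exactly when $J$ occurs once. Finally, reward each requirement by more than the sum of all penalties.

(b) Suppose that $i$ and $j$ interact, with $\partial F^f_{ij}(s,t)=\delta\in\{\pm1,\pm2\}$. Let $u$ be the position at offset $s$ from junction $i$ when $a_i=b$. Let $v$ be the position at offset $t$ from junction $j$ when $a_j=b'$. By Lemma 1(a) and the choice of $\rho$, the positions $u,u-d,v,v-d$ lie in their zones and avoid the first and last $d$ letters of these zones. So every $\mathbf y_{\mathbf a}$ is long enough in the sense of Section 2.2, and

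$$\begin{aligned}&f(\mathbf y_{\mathbf a},u,v)-f(\mathbf y_{\mathbf a},u-d,v)-f(\mathbf y_{\mathbf a},u,v-d)+f(\mathbf y_{\mathbf a},u-d,v-d)\\&\qquad=\partial F^f_{ij}\big(s+(b-a_i)\rho d,\ t+(b'-a_j)\rho d\big)=\delta\cdot\mathbb 1[a_i=b,\ a_j=b'].\end{aligned}$$

The last step uses Lemma 1(a) again. Multiply by $2/\delta$.

The remaining edges have $j=i+1$. Consider the span that starts just after $p_i$ when $a_i=b$, and ends just before $p_{i+1}$ when $a_{i+1}=b'$. By the two observations preceding part (a), applied to junctions $i$ and $i+1$, the run feature $\pi_{i+1}^+$ on this span has value $\mathbb 1[a_i\le b,\ a_{i+1}\ge b']$. Taking differences in $b$ and $b'$, and doubling, gives the required score. ∎

### B.2 Proof of Theorem 5

A circuit for $Z$ of the stated kind yields a dynamic program of the same size. To obtain it, multiply the weights by $n$, apply $\frac1n\ln$ at every node, and let $n\to\infty$. So it suffices to consider dynamic programs.

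Choose a template with $\operatorname{tw}H\ge r$, and apply Lemma 7 with $M\ge2$. By the theorem of Seymour and Thomas (1993), $H$ has a family of connected vertex sets that pairwise intersect or are adjacent, such that no $r$ vertices meet all of them. For $|D|\le r$, let $K(D)$ be the unique component of $H-D$ that contains a member of this family. If $D\subseteq D'$ and $|D'|\le r$, then $K(D')\subseteq K(D)$.

**Derivations.** Insert a copy gate on each wire entering a $\max$ gate. This at most triples the size. A *derivation* of a gate is a tree obtained by following both inputs of each $+$ gate, the input of each copy gate, and one input of each $\max$ gate. Its *vector* is the sum of the coefficient vectors of its leaves. A gate computes the largest inner product of the weights with the vector of one of its derivations.

Let $\Phi(\mathbf y)$ be the 0/1 vector of all feature values. Since the program is correct for all real weights, the vectors of its output derivations have the same convex hull as the $\Phi(\mathbf y)$. Each $\Phi(\mathbf y)$ is an extreme point of this hull. So for each $\mathbf a$ we can fix an output derivation with vector $\Phi(\mathbf y_{\mathbf a})$.

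By Lemma 7(a), the convex hull of the $\Phi(\mathbf y_{\mathbf a})$ is a face. Let $\chi(\mathbf a)$ be the vector with coordinates

$$\chi_{i,b}=\mathbb 1[a_i=b]\quad(i\in V),\qquad\chi_{ij,b,b'}=\mathbb 1[a_i=b,\ a_j=b']\quad(ij\text{ an edge}).$$

Every vertex lies on an edge, so Lemma 7(b) gives a linear map $\Pi$ with $\Pi\Phi(\mathbf y_{\mathbf a})=\chi(\mathbf a)$.

For a node $g$, let $\mathcal A_g$ be the set of $\mathbf a$ whose fixed derivation contains $g$. Let $D_g$ be the set of vertices $i$ for which $a_i$ is constant on $\mathcal A_g$.

**Slopes.** Take occurrences of $g$ in the derivations of $\mathbf a$ and $\mathbf a'$, and let their subtrees have vectors $x$ and $x'$. Exchanging the subtrees gives two output derivations whose vectors sum to $\Phi(\mathbf y_{\mathbf a})+\Phi(\mathbf y_{\mathbf a'})$. Both vectors therefore lie in the face. With $\xi=\Pi x-\Pi x'$, this shows that

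$$\chi(\mathbf a)-\xi\quad\text{and}\quad\chi(\mathbf a')+\xi\quad\text{lie in }\operatorname{conv}\{\chi(\mathbf b):\mathbf b\in[M]^V\}.\tag{6}$$

All coordinates of these two points lie in $[0,1]$. So $\xi_q=0$ for each coordinate $q$ on which $\chi(\mathbf a)$ and $\chi(\mathbf a')$ agree. Over all occurrences of $g$, the number $(\Pi x)_q$ is thus a function of the bit $\chi_q(\mathbf a)$. If this bit varies on $\mathcal A_g$, there is a unique slope $\gamma_q$ such that

$$\xi_q=\gamma_q\big(\chi_q(\mathbf a)-\chi_q(\mathbf a')\big)$$

for all pairs of occurrences.

By (6), we also have $\sum_b\xi_{i,b}=0$ and $\xi_{i,b}=\sum_{b'}\xi_{ij,b,b'}$. When $a_i\ne a'_i$, these identities give

$$\gamma_{i,a'_i}=\gamma_{i,a_i}=\gamma_{ij,a_i,a_j}\qquad\text{for every neighbor }j\text{ of }i.$$

So each $i\notin D_g$ has a single slope. Adjacent vertices $i,j\notin D_g$ have the same slope, since both slopes equal $\gamma_{ij,a_i,a_j}$ for any $\mathbf a\in\mathcal A_g$. If $|D_g|\le r$, let $\gamma(g)$ be the common slope on $K(D_g)$.

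**Every derivation contains a node with $|D_g|>r$.** Suppose that some fixed derivation contains none. We show, from its leaves upward, that $\gamma(g)=0$ at each of its nodes.

- All occurrences of an input node have the same vector, so its slope is 0.
- Let $g$ be a $+$ gate with inputs $g_1,g_2$. Then $\mathcal A_g\subseteq\mathcal A_{g_1}\cap\mathcal A_{g_2}$, so $K(D_g)\subseteq K(D_{g_1})\cap K(D_{g_2})$. Comparing two occurrences of $g$ that differ at a vertex of $K(D_g)$ gives $\gamma(g)=\gamma(g_1)+\gamma(g_2)$. A copy gate is treated in the same way.
- Let $g$ be a $\max$ gate whose child in the derivation is the copy gate $g'$. Every occurrence of $g'$ lies directly below an occurrence of $g$ with the same vector. So $K(D_{g'})\subseteq K(D_g)$. Comparing two occurrences of $g'$ that differ at a vertex of $K(D_{g'})$ gives $\gamma(g)=\gamma(g')$.

At the output, however, $\Pi x=\chi(\mathbf a)$, so the slope is 1. This is a contradiction.

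A node with $|D_g|\ge r+1$ occurs in the fixed derivations of at most $M^{|V|-r-1}$ of the $M^{|V|}$ assignments. So there are at least $M^{r+1}$ nodes, and the original program has size at least $M^{r+1}/3=\Omega(T^{r+1})$. ∎

### B.3 Proof of Theorem 6

Part (a) follows from Theorem 2. Decoding uses only additions, subtractions and comparisons of integers of polynomial length.

For (b) and (c), let $\mathcal G$ be a recursively enumerable class of graphs of unbounded treewidth. Consider binary constraint satisfaction problems whose constraint graph $H$ is in $\mathcal G$, with $H$ as the parameter. This problem is $\mathrm W[1]$-hard (Grohe et al., 2001; Grohe, 2007). Under ETH, it cannot be solved in time $\phi(H)\,n^{o(\operatorname{tw}H/\log\operatorname{tw}H)}$ (Marx, 2010).

For (b), let $\mathcal G$ consist of the graphs $H(P)$ with at least one edge, over all $\Gamma\in\mathcal C$ and all templates $P$ for $\Gamma$. For (c), keep only the pairs $(\Gamma,P)$ with $\operatorname{tw}H(P)=w(\Gamma)$. Both classes have unbounded treewidth. They are recursively enumerable by Lemma 1(a) and Theorem 2.

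Given an instance with graph $H$ and domain $[M]$, find such a pair $(\Gamma,P)$ by enumeration. The time for this depends only on $H$. Add the weights of Lemma 7(b) over all edges and all pairs of values allowed on them, and let $W$ be the total absolute weight of the result. Then add $2W+1$ times the weights of Lemma 7(a).

Every best labeling is now some $\mathbf y_{\mathbf a}$ for which $\mathbf a$ satisfies the constraints on as many edges as possible. Its score decides the instance. The new parameter depends only on $H$, and the new input size is a fixed polynomial in $M$ times a function of $H$. Both lower bounds follow. ∎

## Appendix C. Examples of the Width

We verify the rows of Table 1.

**High-order semi-Markov patterns.** These features fire only when $[u,v]$ is one segment, so that $\mathbf y_{u+1:v}$ is constant. By Lemma 1(c), $F^f_{ij}=0$ whenever a proper junction lies between $i$ and $j$. Every $H(P)$ is a path, and the width is 1.

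**Nested label sets.** Let $f_L$ test whether the span contains a label in $L$, and call an interaction through $f_L$ an *$L$-edge*. If a label in $L$ occurs in $\pi_{i+1}p_{i+1}\cdots p_{j-1}\pi_j$, then $F_{ij}=1$. Suppose that none does. Then $F_{ij}$ is independent of $s$ unless such a label occurs in $\pi_ip_i$, and independent of $t$ unless one occurs in $p_j\pi_{j+1}$. If both occur, then $F_{ij}(s,t)=1-\mathbb 1[s>s_0,\ t<t_0]$ for some $s_0,t_0$, and this function has a corner. It follows that

$(*)$ if $L'\subseteq L$, no end of an $L'$-edge lies strictly between the ends of an $L$-edge.

For nested sets, $(*)$ shows that no two edges cross when drawn above the line. So $H(P)$ is outerplanar, and the width is at most 2.

**Single labels.** Let the sets be $\{c_1\},\dots,\{c_m\}$, with $m\ge2$, and let $o$ be another label. Take stretch words that are powers of $o$, and let the junction words be $c_1,\dots,c_m$, repeated $m$ times. Junction $i$ is adjacent to $i+1$ and $i+m$. The graph contains the $m\times m$ grid, so the width is at least $m$.

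For the upper bound, take any template. Delete the junctions that interact with no other junction, and join consecutive remaining ones. By $(*)$, at most one edge of each label passes strictly over a remaining vertex $x$. None does for the label of an edge ending at $x$. So at most $m$ vertices up to and including $x$ have a neighbor after $x$. These vertices, together with the successor of $x$, form the bags of a path decomposition of width at most $m$. Restoring the deleted junctions adds only pendant paths and paths parallel to edges, so the treewidth remains at most $\max(m,2)=m$.

**Equal end labels.** Let every stretch word be a power of $a$, and let every junction be a different label $b$. Then $F_{ij}(s,t)=1$ exactly when both or neither of $s,t$ equal 1. So $\partial F_{ij}(1,1)=2$ for all $i<j$. The graphs are complete, and the width is infinite.
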